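# Online Contention Resolution for ℓ-fold Unions with Irrevocable Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A set is independent in the ℓ-fold union $\mathcal M^\ell$ of a matroid $\mathcal M$ if it can be colored with ℓ colors so that every color class is independent in $\mathcal M$. Chekuri, Song and Zhang showed that the correlation gap of $\mathcal M^\ell$ is $1-O(1/\sqrt\ell)$. Later online schemes keep the accepted set colorable, but do not fix the colors. We study online contention resolution, with independent elements and known probabilities, when each accepted element must receive its final color on arrival.

For every matroid and every arrival order known in advance, we prove that selectability $1-O(1/\sqrt\ell)$ is achievable. This rate is optimal even offline. For an adaptively chosen order we obtain $1-O(\ell^{-1/3})$.

We also prove that, for $k$-extendible families with $k$ fixed, online arrival and irrevocable colors cost nothing in the limit. As ℓ grows, the best selectability in adaptive order and the correlation gap of the ℓ-fold union converge to the same value, even when both are minimized over an arbitrary class of such families. For intersections of two matroids this value is 1. The equality fails for general down-closed families. Our results concern the existence of schemes; we do not analyze running time.

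## 1 Introduction

We consider the online allocation of random requests to ℓ identical resources. Let $N$ be a finite ground set. A *family* is a nonempty down-closed collection $\mathcal F\subseteq 2^N$, and $\mathcal P(\mathcal F)$ is the convex hull of the characteristic vectors of its members. We identify a matroid $\mathcal M$ with its family of independent sets. If $r$ is its rank function, then $\mathcal P(\mathcal M)=\{y\ge 0: y(T)\le r(T)\text{ for all }T\subseteq N\}$; see [Sch03].

A family is *$k$-extendible* [Mes06] if, whenever $A\subseteq B\in\mathcal F$ and $A+e\in\mathcal F$, there is $Y\subseteq B\setminus A$ with $|Y|\le k$ and $(B\setminus Y)+e\in\mathcal F$. Intersections of $k$ matroids are examples.

**Correlation gap and ℓ-fold unions:** Let $R(x)$ contain each element $e$ independently with probability $x_e$. Its elements are called *active*.

**Definition 1.** *The correlation gap $\kappa(\mathcal F)$ is the largest $c\in[0,1]$ such that*
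$$\mathbf E\big[\max\{w(S):S\in\mathcal F,\ S\subseteq R(x)\}\big]\ge c\,w\cdot x\qquad\text{for all }x\in\mathcal P(\mathcal F),\ w\ge0 .$$

The ℓ-fold union $\mathcal F^\ell$ consists of the unions of ℓ members of $\mathcal F$. We have $\mathcal P(\mathcal F^\ell)\subseteq\ell\,\mathcal P(\mathcal F)\cap[0,1]^N$, with equality for matroids. Chekuri, Song and Zhang [CSZ24] proved that every matroid satisfies
$$\kappa(\mathcal M^\ell)\ge1-\delta_\ell,\qquad \delta_\ell=\frac{\ell^\ell e^{-\ell}}{\ell!}\sim\frac1{\sqrt{2\pi\ell}}. \tag{1}$$
This is tight for matroids of rank one as $|N|\to\infty$.

They asked which online results for cardinality constraints extend to $\mathcal M^\ell$. Alon et al. [AGP+25] gave an online contention resolution scheme with selectability $1-O(\sqrt{\log\ell/\ell})$. Secretary and dynamic versions appear in [GHKQ25, FKLS26].

**Committed schemes:** These algorithms ensure that a partition of the accepted set into ℓ independent sets exists. The partition may change with every arrival. We require it to be built online.

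**Definition 2.** *A committed scheme for $\mathcal F$ with ℓ colors is given $x\in\ell\,\mathcal P(\mathcal F)\cap[0,1]^N$. Elements arrive one at a time and reveal whether they are in $R(x)$. An active element is immediately and irrevocably rejected or given a color in $[\ell]$. Each color class must belong to $\mathcal F$. The scheme is $c$-selectable if $\Pr[e\text{ is colored}]\ge c\,x_e$ for all $x$ and $e$.*

In *known order*, the order is fixed and given to the scheme in advance. In *adaptive order*, an adversary chooses each next element after seeing everything that has happened, including the scheme's past random choices. It sees neither future activity nor future random choices.

For a cardinality constraint, commitment is free, since any unused color will do. For general matroids it cannot be added by generic post-processing. To see this, take the graphic matroid of $K_4$ with parallel edges, and let ℓ be even. Present $\ell/2$ copies of each of $va,vb,vc$, and then ℓ copies of a random one of $ab,bc,ca$. The presented set is always a union of ℓ forests.

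Suppose an algorithm rejects $t$ edges at $v$. The color sets used on $va,vb,vc$ then have pairwise intersections of total size at least $\ell/2-t$. A color used on both $va$ and $vb$ is unavailable for $ab$. So the expected number of rejections is at least $t+(\ell/2-t)/3\ge\ell/6$, which is a $1/15$ fraction of the input for every ℓ.

**Main results:** The first theorem shows that commitment preserves the rate in (1).

**Theorem 1.1.** *Every matroid has a committed scheme with ℓ colors that is $(1-250/\sqrt\ell)$-selectable in known order.*

At a slower rate, the order can be adaptive and the colors can have different matroids.

**Theorem 1.2.** *Let $\mathcal M_1,\dots,\mathcal M_s$ be matroids on $N$. Let $x=\sum_i y^i\in[0,1]^N$, where $y^i\in\mathcal P(\mathcal M_i)$ and $y^i\le x/\ell$. In adaptive order, the elements of $R(x)$ can be colored irrevocably so that color class $i$ is independent in $\mathcal M_i$ and each $e$ is colored with probability at least $(1-3\ell^{-1/3})x_e$. In particular, every matroid has a committed scheme with ℓ colors and this selectability in adaptive order.*

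The third theorem converts offline bounds into committed online bounds. Its threshold $\ell_0$ does not depend on the family or on $|N|$.

**Theorem 1.3.** *For all integers $k,m\ge1$ and all $\varepsilon>0$ there is $\ell_0=\ell_0(k,m,\varepsilon)$ with the following property. For $\ell\ge\ell_0$, every $k$-extendible family $\mathcal F$ has a committed scheme with ℓ colors that is $(\kappa(\mathcal F^m)-\varepsilon)$-selectable in adaptive order.*

Fix $k$ and any class of $k$-extendible families. Let $\kappa_\ell$ be the infimum of $\kappa(\mathcal F^\ell)$ over the class. Let $\alpha_\ell$ be the infimum of the best committed selectability with ℓ colors in adaptive order. Clearly $\alpha_\ell\le\kappa_\ell$, and Theorem 1.3 gives $\liminf\alpha_\ell\ge\sup_m\kappa_m$. Hence both limits exist and
$$\lim_{\ell\to\infty}\alpha_\ell=\lim_{\ell\to\infty}\kappa_\ell .$$
Proposition 6.2 shows that this fails for arbitrary families. Combining the proof of Theorem 1.3 with (1) gives the following.

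**Theorem 1.4.** *For every $\varepsilon>0$ there is $\ell_0(\varepsilon)$ such that, for $\ell\ge\ell_0$, the intersection of any two matroids has a committed scheme with ℓ colors that is $(1-\varepsilon)$-selectable in adaptive order.*

We now compare these results with earlier work. One can send each active element to a random color and run a separate scheme for each color. In known order this gives $1/2$ for one matroid [LS18] and $1/3$ for two [MNV26]. We know of no earlier committed guarantee tending to 1 for general matroids.

With the colors ignored, Theorem 1.1 attains the rate asked for in [AGP+25], though only in known order. Their scheme withstands an almighty adversary, which is stronger than ours.

For two matroids, Arndt et al. [AMP+26] color a set that is ℓ-colorable in each matroid with $(1+\varepsilon)\ell$ colors, offline, when $\ell=\Omega(\varepsilon^{-5}\log|N|)$. Theorem 1.4 may reject each active element with probability ε, but it is online and has no dependence on $|N|$.

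**Motivation and some applications:** If the ℓ copies are buyers, time slots or wavelengths, then recoloring means taking back an allocation. Committed schemes give prophet inequalities in which this never happens (Corollary 6.3). For example, Theorem 1.4 applies to assigning random edges of a bipartite multigraph to ℓ matchings as they arrive.

All our schemes let each color simulate a prescribed random feasible set. The conditional probability that a color takes the arriving element is its *demand*. We couple the simulations so that the total demand for each element is unlikely to fall far below its mean. It then remains to design random feasible sets with well-behaved demands.

For Theorem 1.1, giving every color the same distribution is not our approach. Each color instead takes an uneven share of $x$ with bounded second moments, and leaves a remainder that fits in one color fewer. For Theorem 1.3, an entropy argument shows that suitably thinned offline solutions rarely have large demands.

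Several ingredients come from earlier work. Simulating a prescribed distribution is central to stationary contention resolution [ANN26], and virtual acceptances resemble the marking step of Cohen and Wajc [CW18]. Kahn [Kah96] used one hard-core distribution per color for edge coloring. Passing from weighted to per-element guarantees by duality follows [CVZ14, LS18]. Other sources are credited where they are used.

## 2 Preliminaries

A chain $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_p\subseteq N$ in a matroid has *minors* $(\mathcal M|T_j)/T_{j-1}$. The $j$th minor has rank $r(T_j)-r(T_{j-1})$. A union of independent sets, one from each minor, is independent in $\mathcal M$. We allow loops.

We use the minimax theorem in the following form.

**Lemma 2.1.** *Let $U\subseteq\mathbb R^n$ be finite. If for every $c\ge0$ some $u\in U$ has $c\cdot u\le0$, then some convex combination of $U$ is coordinatewise nonpositive.*

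**Lemma 2.2.** ([GKPS06]) *For $d\in[0,1]^s$ there is a random $X\in\{0,1\}^s$ with mean $d$ such that $\sum_iX_i$ is always the floor or the ceiling of $\sum_id_i$, and for every $J\subseteq[s]$,*
$$\mathbf E\prod_{i\in J}X_i\le\prod_{i\in J}d_i,\qquad \mathbf E\prod_{i\in J}(1-X_i)\le\prod_{i\in J}(1-d_i).$$

In particular, $\Pr[X\ne0]=\min(1,\sum_id_i)$.

**Lemma 2.3.** *For this $X$ and any functions $g_i:\{0,1\}\to\mathbb R_+$,*
$$\mathbf E\prod_ig_i(X_i)\le\prod_i\big(\mathbf E\,g_i(X_i)^2\big)^{1/2}.$$

*Proof.* Let $J$ index the nondecreasing $g_i$. For $i\in J$, the function $g_i(X_i)^2$ is a nonnegative combination of $1$ and $X_i$. Expanding the product and using Lemma 2.2 gives $\mathbf E\prod_{J}g_i^2\le\prod_J\mathbf E g_i^2$. The same holds for the other indices, using $1-X_i$. Apply Cauchy–Schwarz to the two products. ∎

## 3 Running Many Colors on One Stream

A *template* for $\mathcal F$ is a pair $(Z,S)$ of random variables with finite support, where $S\in\mathcal F$. We call $Z$ the *seed*. For $D\subseteq N-e$, the *demand* is the random variable
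$$d(e\mid D)=\Pr[e\in S\mid Z,\ S\cap D].$$
To *mix* templates, choose one at random and add its index to the seed. The expectation of any function of a demand is then linear in the mixing weights.

Suppose each color $i$ has a template. The *joint procedure* draws the seeds $Z_i$ independently and starts with empty virtual sets $S_i$. When $e$ arrives after the set $D$, it does the following.

1. Evaluate $d_i=d_i(e\mid D)$ at the seed and current virtual set of color $i$.
2. Draw $U$ uniformly from $[0,x_e]$ if $e$ is active, and from $(x_e,1]$ otherwise.
3. If $U<\min(1,\sum_id_i)$, draw $X$ from Lemma 2.2 conditioned on $X\ne0$. Otherwise put $X=0$.
4. Add $e$ to every $S_i$ with $X_i=1$. If $e$ is active and $X\neq0$, give it the first such color.

Given the past, $U$ is uniform on $[0,1]$. Hence $X$ has the law in Lemma 2.2, and $e$ is colored with conditional probability $\min(x_e,\sum_id_i)$. Each color class lies in its virtual set, which is feasible by part (a) below.

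**Lemma 3.1.** *In adaptive order, the final pairs $(Z_i,S_i)$ satisfy the following.*

*(a) Each pair has the law of its template.*

*(b) For nonnegative functions $f_i$ of $(Z_i,S_i)$, we have $\mathbf E\prod_if_i\le\prod_i(\mathbf Ef_i^2)^{1/2}$.*

*(c) If a fixed set $D\subseteq N-e$ always contains all elements arriving before $e$, then*
$$\Pr[e\text{ is colored}]\ge\mathbf E\min\Big(x_e,\sum_id_i(e\mid D)\Big).$$

*Proof.* Let $H_t$ be the history after the $t$th element is chosen and before its activity is revealed. Let $D_t$ be the set of earlier elements. For a function $f$ of $(Z_i,S_i)$, let $f^{(t)}$ be its expectation under template $i$, conditioned on the observed $Z_i$ and $S_i\cap D_t$.

Given $H_t$, the value $f^{(t+1)}$ is a function of $X_i$ alone. Its conditional mean is $f^{(t)}$, since $X_i$ has mean $d_i$. So $f^{(t)}$ is a martingale with respect to the whole history, and it ends at $f$. This proves (a).

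By Lemma 2.3, $\prod_i\big((f_i^2)^{(t)}\big)^{1/2}$ is a supermartingale. By independence of the seeds and Jensen's inequality, its initial expectation is at most $\prod_i(\mathbf Ef_i^2)^{1/2}$. This proves (b).

For (c), let $\tau$ be the arrival time of $e$, and put $f_i=d_i(e\mid D)$. Since $D_\tau\subseteq D$, the demand used at time τ is $f_i^{(\tau)}=\mathbf E[f_i\mid H_\tau]$. Apply Jensen's inequality to the concave function $\min(x_e,\cdot)$. ∎

**Lemma 3.2.** *Let $Y_i\ge0$ be a function of $(Z_i,S_i)$. Put $Y=\sum_iY_i$, and let $V>0$ satisfy $V\ge\sum_i\mathbf EY_i^2$. Then for $t\ge0$,*
$$\Pr[Y\le\mathbf EY-t]\le\exp\big(-t^2/(4V)\big).$$

*Proof.* For $u\ge0$ we have $\exp(-u)\le1-u+u^2/2$. Thus Lemma 3.1(b) gives, for $\theta\ge0$,
$$\mathbf E\exp(-\theta Y)\le\prod_i\big(\mathbf E\exp(-2\theta Y_i)\big)^{1/2}\le\exp(-\theta\,\mathbf EY+\theta^2V).$$
Use Markov's inequality with $\theta=t/(2V)$. ∎

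**Corollary 3.3.** *Let $\beta>0$, and suppose that $\sum_i\mathbf E\min\big(d_i(e\mid N-e),\beta x_e\big)\ge c\,x_e$. In adaptive order, $e$ is colored with probability at least*

- *$(c-2\sqrt\beta)x_e$ if $c\le1$;*
- *$(1-8\beta)x_e$ if $c=2$.*

*Proof.* Assume $c\,x_e>0$. Scale the truncated demands down to variables $Y_i$ with $\mathbf EY=c\,x_e$. We may take $V=c\beta x_e^2$.

If $c\le1$, integrating Lemma 3.2 gives $\mathbf E\min(x_e,Y)\ge c\,x_e-\sqrt{\pi V}$. If $c=2$, then $\Pr[Y\le x_e]\le\exp(-1/(8\beta))\le8\beta$. In both cases apply Lemma 3.1(c). ∎

## 4 Proof of the Bound for Adaptive Order

The next lemma uses a revenue and surplus argument in the style of [KW12]. A closely related chain of thresholds appears in [ABHM26].

**Lemma 4.1.** *For $y\in\mathcal P(\mathcal M)$ and $K>0$, there is a template for $\mathcal M$ such that, for every $e$,*
$$d(e\mid N-e)\le Ky_e\qquad\text{and}\qquad\Pr[e\in S]\ge\frac K{K+1}\,y_e .$$

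*Proof.* Delete the elements with $y_e=0$, and put $\lambda=Ky$. For a chain, let $\mathcal M'$ be the direct sum of its minors. Draw an independent set $S$ of $\mathcal M'$ with probability proportional to $\prod_{e\in S}\lambda_e$. This template satisfies the bound on demands. By Lemma 2.1, it suffices to find, for each $w\ge0$, a chain with $\mathbf Ew(S)\ge\frac K{K+1}w\cdot y$.

Let $u$ maximize $\sum_e\lambda_ew_e\ln(\lambda_e+u_e)$ over $\mathcal P(\mathcal M)$. The gradient at $u$ is $\tau_e=\lambda_ew_e/(\lambda_e+u_e)$, so
$$\lambda_e(w_e-\tau_e)=\tau_eu_e. \tag{2}$$
By first-order optimality, $u$ maximizes the linear function τ over $\mathcal P(\mathcal M)$. Let $t_1>\dots>t_p$ be the positive values of τ, and take the chain $T_j=\{e:\tau_e\ge t_j\}$. The greedy algorithm shows that $u(T_j)=r(T_j)$. Hence $u$ restricts to a point of the polytope of each minor.

The map $S\mapsto S-e$ gives $\Pr[e\in S]=\lambda_e\Pr[e\notin\operatorname{span}_{\mathcal M'}S]$ for $e\in T_p$. By (2),
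$$\mathbf Ew(S)=\mathbf E\Big[\tau(S)+\sum_{e\in T_p\setminus\operatorname{span}_{\mathcal M'}S}\tau_eu_e\Big]\ge\tau\cdot u .$$
The inequality holds because τ is constant on each minor, and the $u$-mass spanned there is at most the number of elements selected there.

Summing (2) gives $\tau\cdot u=K(w\cdot y-\tau\cdot y)\ge K(w\cdot y-\tau\cdot u)$. So $\tau\cdot u\ge\frac K{K+1}w\cdot y$, as required. ∎

*Proof of Theorem 1.2.* Give color $i$ the template of Lemma 4.1 for $\mathcal M_i$ and $y^i$, with $K=\ell^{1/3}$. Apply Corollary 3.3 with $c=K/(K+1)\ge1-\ell^{-1/3}$ and $\beta=K/\ell=\ell^{-2/3}$. ∎

We also need a bound for lightly loaded colors.

**Lemma 4.2.** *If $a\in\frac h4\mathcal P(\mathcal M)\cap[0,1]^N$, then $R(a)$ can be colored online with $h$ colors so that each $e$ is colored with probability at least $(1-32/h)a_e$.*

*Proof.* Give every color the template of Lemma 4.1 with $y=4a/h$ and $K=1$. Apply Corollary 3.3 with $c=2$ and $\beta=4/h$. ∎

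## 5 Proof of the Optimal Bound for Known Order

Fix the order. Write $d_e=d(e\mid D)$, where $D$ is the set of predecessors of $e$. Call a vector $z\ge0$ *spanning* for $\mathcal M$ if
$$z(N\setminus T)\ge r(N)-r(T)\qquad\text{for all }T\subseteq N .$$

We first build a full base with demands that are small on average. The potential is based on the Poisson clocks of [CCPV07].

**Lemma 5.1.** *If $z$ is spanning, there is a template whose set is always a base contained in the support of $z$, and which satisfies*
$$\sum_{e:\,z_e>0}\frac{\mathbf Ed_e^2}{z_e}\le4\,r(N).$$

*Proof.* The support of $z$ spans $\mathcal M$, so we may delete the other elements. Give each element $f$ an independent Poisson clock of rate $z_f$. Let $G_\theta(L)$ be the set of elements of $L$ whose clocks have rung by time θ. Define
$$\Phi(A,L)=\int_0^\infty\mathbf E\big[r(N)-r(A\cup G_\theta(L))\big]\,d\theta .$$
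This is finite whenever $A\cup L$ spans.

When $G_\theta(N)$ has rank $r(N)-j$, its rank increases at rate at least $j$, because $z$ is spanning. That stage contributes at most 1 to the integral. So $\Phi(\emptyset,N)\le r(N)$.

We construct the set sequentially. When $e$ is reached, let $A$ be the set chosen so far and $L$ the set of elements after $e$. Put
$$q(\theta)=\Pr[e\notin\operatorname{span}(A\cup G_\theta(L))],\qquad \sigma=\int_0^\infty q(\theta)\,d\theta,\qquad u=z_e\sigma .$$
Choose $e$ with probability $d_e=1-(1+u)^{-2}$.

If $A$ spans $e$, then $d_e=0$. If $A\cup L$ does not span $e$, then $q\equiv1$, $\sigma=\infty$ and $d_e=1$. Thus the chosen set stays independent, and together with the remaining elements it always spans. The final set is a base.

Let $I=\int_0^\infty\exp(-z_e\theta)q(\theta)\,d\theta$. By the definition of Φ,
$$\Phi(A,L+e)=\Phi(A+e,L)+I,\qquad \Phi(A,L)=\Phi(A+e,L)+\sigma .$$
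We claim that this step decreases the potential by at least $d_e^2/(4z_e)$ in expectation.

If $\sigma=\infty$, the decrease is $I=1/z_e$, and the claim holds. Otherwise the expected decrease is $I-(1-d_e)\sigma$. Clock rings in disjoint intervals are independent, so $q(\theta+\theta')\le q(\theta)q(\theta')$. Hence $Q(\theta):=\int_\theta^\infty q\le\sigma q(\theta)$. Integration by parts gives
$$I=\sigma-z_e\int_0^\infty\exp(-z_e\theta)Q(\theta)\,d\theta\ge\sigma-uI .$$
Therefore $I\ge\sigma/(1+u)$, and the expected decrease is at least
$$\frac\sigma{1+u}-\frac\sigma{(1+u)^2}=\frac1{z_e}\Big(\frac u{1+u}\Big)^2\ge\frac{d_e^2}{4z_e}.$$
The last step uses $d_e\le2u/(1+u)$. Summing the claim over $e$ proves the lemma. ∎

We will use the following decomposition twice.

**Lemma 5.2.** *Let $z\ge0$ and $E_1\subseteq\dots\subseteq E_p\subseteq N$. There is a chain with $T_j\subseteq E_j$ such that $2z$ restricts to a spanning vector for each of its minors, and*
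$$2z(E_j\setminus T_j)\le r(E_j)-r(T_j)\qquad\text{for all }j. \tag{3}$$

*Proof.* Let $T_j$ be an inclusion-wise maximal maximizer of the supermodular function $f(T)=2z(T)-r(T)$ over $T\subseteq E_j$. Then
$$f(T_j\cup T_{j+1})\ge f(T_{j+1})+f(T_j)-f(T_j\cap T_{j+1})\ge f(T_{j+1}),$$
so $T_j\subseteq T_{j+1}$. The inequalities $f(T_j)\ge f(T)$ for $T_{j-1}\subseteq T\subseteq T_j$ say that $2z$ is spanning for the $j$th minor. The inequality $f(T_j)\ge f(E_j)$ is (3). ∎

**Lemma 5.3.** *If $z$ is spanning, there is a template whose set is always a base and which satisfies $\mathbf Ed_e^2\le16z_e^2$ for every $e$.*

*Proof.* Delete the elements with $z_e=0$. Fix costs $c\ge0$ with distinct values $\gamma_1<\dots<\gamma_p$. Put $\gamma_0=0$, $E_0=\emptyset$, and $E_j=\{e:c_e\le\gamma_j\}$ for $j\ge1$. Take the chain of Lemma 5.2. By (3) and the spanning property,
$$2z(E_j\setminus T_j)\le r(N)-r(T_j)\le z(N\setminus E_j)+z(E_j\setminus T_j).$$
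Thus $z(E_j\setminus T_j)\le z(N\setminus E_j)$, and so $r(N)-r(T_j)\le2z(N\setminus E_j)$. In particular $r(T_p)=r(N)$.

Apply Lemma 5.1 independently in each minor, with the vector $2z$. The union is a base, and
$$\begin{aligned}\sum_ec_e\frac{\mathbf Ed_e^2}{z_e}&\le8\sum_j\gamma_j\big(r(T_j)-r(T_{j-1})\big)=8\sum_j(\gamma_j-\gamma_{j-1})\big(r(N)-r(T_{j-1})\big)\\&\le16\sum_j(\gamma_j-\gamma_{j-1})\,z(N\setminus E_{j-1})=16\,c\cdot z .\end{aligned}$$
There are finitely many chains, so Lemma 2.1 gives the required mixture. ∎

The next lemma lets one color remove a full unit of load from every nearly tight constraint at once.

**Lemma 5.4.** *For $y\in\mathcal P(\mathcal M)$ there is a template with $\mathbf Ed_e^2\le64y_e^2$ for every $e$, whose marginals $\mu_e=\Pr[e\in S]$ satisfy*
$$2y(T)-\mu(T)\le r(T)\qquad\text{for all }T\subseteq N .$$

*Proof.* Fix multipliers $\gamma_T\ge0$, and put $a=\sum_T\gamma_T\mathbf 1_T$. Let $t_1>\dots>t_p$ be the positive values of $a$, with $t_{p+1}=0$. Put $E_j=\{e:a_e\ge t_j\}$.

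Take the chain of Lemma 5.2 for $z=y$. Apply Lemma 5.3 independently in each minor, with the vector $2y$. The resulting template has $\mathbf Ed_e^2\le64y_e^2$ and $\mu(E_j)\ge r(T_j)$. By (3) and $y(T_j)\le r(T_j)$,
$$2y(E_j)\le r(T_j)+r(E_j)\le\mu(E_j)+r(E_j).$$
Consequently
$$a\cdot(2y-\mu)\le\sum_j(t_j-t_{j+1})r(E_j)=\max_{B\text{ independent}}a(B)\le\sum_T\gamma_Tr(T).$$
Apply Lemma 2.1 with one coordinate for each $T$. Mixing preserves the bound on second moments. ∎

*Proof of Theorem 1.1.* We may assume $\sqrt\ell>250$. Set aside $h=\lceil200\sqrt\ell\,\rceil$ reserve colors. The other $s=\ell-h$ are the main colors.

*Main colors.* Put $x^s=(s/\ell)x\in s\,\mathcal P(\mathcal M)$. For $j=s,s-1,\dots,2$, give color $j$ the template of Lemma 5.4 for $y=x^j/j$. Let $\mu^j$ be its marginals, and put $x^{j-1}=(x^j-\mu^j)_+$. Color 1 is not used.

The vector $x^j-\mu^j=(j-2)y+(2y-\mu^j)$ has sum at most $(j-1)r(T)$ on every set $T$. Applying this to the positive coordinates in $T$ shows that $x^{j-1}\in(j-1)\mathcal P(\mathcal M)$. So the recursion is well defined, and
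$$x^1\le\dots\le x^s\le x,\qquad\sum_{j=2}^s\mu^j\ge x^s-x^1. \tag{4}$$

Let $J$ range over the powers of two from $2$ to $2^{\lceil\log_2s\rceil}$, with $x^J=x^s$ if $J>s$. Define
$$g=\sum_JJ^{-2/3}x^J,\qquad b=8\ell^{1/6}g .$$
Let $d^j_e$ be the demand of color $j$. Since $\sum_{J/2<j\le J}j^{-2}\le1/J$ and $x^J_e\le x_e$,
$$\sum_{j=2}^s\mathbf E(d_e^j)^2\le64\sum_J\frac{(x_e^J)^2}J\le64\sqrt{x_e}\sum_J\big(J^{-2/3}x_e^J\big)^{3/2}\le64\sqrt{x_e}\,g_e^{3/2}=:V_e. \tag{5}$$

*Reserve colors.* We have $x^J\in J\,\mathcal P(\mathcal M)$ and
$$\sum_JJ^{1/3}\le\frac{(2\ell)^{1/3}}{1-2^{-1/3}}<6.11\,\ell^{1/3}.$$
Hence $b\in49\sqrt\ell\,\mathcal P(\mathcal M)$. Put $a_e=\min(x_e,\ x_e^1+b_e)$. Then $a\in50\sqrt\ell\,\mathcal P(\mathcal M)\subseteq\frac h4\mathcal P(\mathcal M)$.

*The scheme.* Route an active element $e$ to the reserve with probability $a_e/x_e$, and to the main colors otherwise. Each group treats elements not routed to it as inactive. The reserve runs Lemma 4.2 for $a$. The main colors run the joint procedure for $x-a$.

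Fix $e$ with $x_e>0$. The probability that $e$ is routed to the reserve and rejected is at most $32a_e/h\le x_e/\sqrt\ell$. If $a_e=x_e$ there is no other loss.

Otherwise let $Y=\sum_jd_e^j$. By (4), $x_e-a_e\le(h/\ell)x_e+\mathbf EY-b_e$. By Lemmas 3.1(c) and 3.2 and by (5), the probability that $e$ is routed to the main colors and rejected is at most
$$\mathbf E(x_e-a_e-Y)_+\le\frac h\ell x_e+\int_{b_e}^\infty\exp\Big(-\frac{t^2}{4V_e}\Big)dt\le\frac h\ell x_e+\frac{16V_e^2}{3b_e^3}.$$
Here we used $\exp(-u)\le u^{-2}$. The first term is at most $201x_e/\sqrt\ell$, and the second equals $128x_e/(3\sqrt\ell)$. The total loss is therefore below $250x_e/\sqrt\ell$. ∎

## 6 Proof of the Transfer from Offline to Online

We use one consequence of $k$-extendibility. For $A,B\in\mathcal F$, some feasible subset of $A\cup B$ contains $B$ and all but at most $k|B|$ elements of $A$. To obtain it, insert the elements of $B$ into $A$ one at a time, keeping those already inserted.

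The next proof separates weight scales as in Gupta and Peng [GP13]. It then thins the solution at random, which limits what light elements reveal about heavy ones.

**Lemma 6.1.** *For $k,m\ge1$ and $0<\varepsilon<1/2$ there is $K=K(k,m,\varepsilon)$ with the following property. Let $\mathcal F$ be $k$-extendible and $c\in[0,1]$. Let $y,p\ge0$ satisfy $p_e\le\min(my_e,1/2)$ for all $e$. Suppose that*
$$\mathbf E\max\{w(B):B\in\mathcal F,\ B\subseteq R(p)\}\ge c\,w\cdot y\qquad\text{for all }w\ge0. \tag{6}$$
*Then some template for $\mathcal F$ satisfies $\mathbf E\min\big(d(e\mid N-e),Ky_e\big)\ge(c-5\varepsilon)y_e$ for every $e$.*

*Proof.* Fix $w\ge0$. We construct a template that satisfies the $w$-weighted sum of these inequalities. It will be determined by a map from $2^N$ to $\mathcal F$, so only finitely many templates arise. Lemma 2.1 then finishes the proof.

*Construction.* Let $b=k/\varepsilon$ and $s=\lceil1/\varepsilon\rceil$. Discard the elements of weight zero, and classify the others by $\lfloor\log_bw_e\rfloor$. Discard all classes in the residue modulo $s$ that contributes least to $w\cdot y$. This loses at most $\varepsilon\,w\cdot y$.

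The runs of classes between the discarded ones form nonempty groups $G_1,\dots,G_h$, listed from heavy to light. Weights within a group differ by a factor of at most $b^s$. Weights in different groups differ by a factor of at least $b$.

Draw $R=R(p)$. Let $B_j$ be a heaviest feasible subset of $R\cap G_j$, chosen as a function of $R\cap G_j$. Put $A_{h+1}=\emptyset$. For $j=h,\dots,1$, form $A_j\in\mathcal F$ by inserting $B_j$ into $A_{j+1}$ and deleting at most $k|B_j|$ elements of $A_{j+1}$, by a fixed rule. The deleted elements weigh at most $\varepsilon\,w(B_j)$.

To *thin* a set is to delete each element independently with probability ε. Let $S'$ be a thinning of $A_1$. Applying (6) to each group gives
$$\mathbf Ew(S')\ge(1-\varepsilon)^3c\,w\cdot y. \tag{7}$$
The seed $Z$ is an independent thinning of $N$, and the template's set is $S=S'\cap Z$. Thus
$$d(e\mid N-e)=\mathbf 1[e\in Z]\,q_e,\qquad q_e=\Pr[e\in S'\mid Z-e,\ S'\cap(Z-e)],$$
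and the two factors are independent.

*An information bound.* Elements with $p_e=0$ never appear and are omitted below. Write $\mathrm I$ for mutual information and $\mathrm{KL}$ for relative entropy, with natural logarithms. Fix $j$ and let $H=G_1\cup\dots\cup G_j$.

The set $A_{j+1}$ is independent of $R\cap H$. The set $A_1\setminus H$ is obtained from it by at most $k|R\cap H|$ deletions. Thinning performs any given $t$ deletions with probability $\varepsilon^t$. So, if η is the law of a thinning of $A_{j+1}$,
$$\Pr[S'\setminus H=C\mid R\cap H]\le\varepsilon^{-k|R\cap H|}\,\eta(C)\qquad\text{for all }C .$$
Mutual information is at most the expected relative entropy of the conditional law from any fixed law. Hence $\mathrm I(R\cap H;S'\setminus H)\le k\ln(1/\varepsilon)\,p(H)$. Since $S'\subseteq R$, the entropy of $S'\cap H$ given $R\cap H$ is at most $p(H)\ln2$. Therefore
$$\mathrm I(S'\cap H;\,S'\setminus H)\le\big(1+k\ln(1/\varepsilon)\big)p(H).$$

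Let ν be the law of $R\cap H$. For $A\subseteq H$, using $p\le1/2$,
$$\Pr[S'\cap H=A]\le\prod_{e\in A}p_e\le\exp(2p(H))\,\nu(A).$$
So the law of $S'\cap H$ has relative entropy at most $2p(H)$ from ν. Adding the two bounds,
$$\mathbf E\,\mathrm{KL}\big(\operatorname{law}(S'\cap H\mid S'\setminus H)\,\big\|\,\nu\big)\le\big(3+k\ln(1/\varepsilon)\big)p(H). \tag{8}$$

*From information to demands.* Let $\psi_e(q)=\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p_e))$. This function is convex and nonnegative. For any ordering of $H$, the chain rule writes the left side of (8) as
$$\sum_{e\in H}\mathbf E\,\psi_e\big(\Pr[e\in S'\mid S'\cap D_e]\big),$$
where $D_e$ consists of $N\setminus H$ and the predecessors of $e$.

Condition on $Z$, and choose an ordering that puts $H\cap Z$ first. If $e\notin Z$, then $D_e\supseteq Z-e$. This event has probability ε and is independent of $Z-e$. Jensen's inequality, followed by averaging over $Z$, gives
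$$\sum_{e\in H}\mathbf E\psi_e(q_e)\le C_0\,p(H),\qquad C_0=\frac{3+k\ln(1/\varepsilon)}\varepsilon .$$

Let $\omega_j$ be the largest weight in $G_j$. Since $\omega_{j+1}\le\omega_j/2$, summing over the groups yields
$$\sum_j\sum_{e\in G_j}w_e\mathbf E\psi_e(q_e)\le C_0\sum_j\omega_j\,p(G_1\cup\dots\cup G_j)\le2C_0\sum_j\omega_j\,p(G_j)\le2C_0b^sm\,w\cdot y .$$

Define $K$ by $\ln(K/m)=1+2C_0b^sm/\varepsilon$. If $q>Ky_e$, then
$$\psi_e(q)\ge q\ln(q/p_e)-q\ge q\big(\ln(K/m)-1\big).$$
Discarded elements have $q_e=0$. Hence $\sum_ew_e\mathbf E(q_e-Ky_e)_+\le\varepsilon\,w\cdot y$. Together with (7), this gives
$$\sum_ew_e\,\mathbf E\min\big(d(e\mid N-e),Ky_e\big)\ge(1-\varepsilon)\big(\mathbf Ew(S')-\varepsilon\,w\cdot y\big)\ge(c-5\varepsilon)\,w\cdot y .\qquad∎$$

Now let $y=x/\ell$, and give all ℓ colors the template of Lemma 6.1. By Corollary 3.3 with $\beta=K/\ell$, condition (6) yields selectability at least
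$$c-5\varepsilon-2\sqrt{K/\ell} \tag{9}$$
in adaptive order. It remains to verify (6).

*Proof of Theorem 1.3.* Let $\ell\ge2m$, and put $p_e=1-(1-y_e)^m$. This is the marginal vector of a union of $m$ independent random members of $\mathcal F$, each with marginals $y$. So $p\in\mathcal P(\mathcal F^m)$. Since $y_e\le1/\ell$, we have $(1-m/\ell)my_e\le p_e\le my_e\le1/2$.

Every member of $\mathcal F^m$ contains a member of $\mathcal F$ with at least a $1/m$ fraction of its weight. Hence (6) holds with $c=(1-m/\ell)\kappa(\mathcal F^m)$. Rescale ε and take ℓ large in (9). ∎

*Proof of Theorem 1.4.* Let $\mathcal F$ be the intersection of $\mathcal M_1$ and $\mathcal M_2$. It is 2-extendible, and $\mathcal P(\mathcal F)=\mathcal P(\mathcal M_1)\cap\mathcal P(\mathcal M_2)$ by Edmonds' theorem [Sch03].

For $\ell\ge2m$, put $p=my$. This vector lies in both $\mathcal P(\mathcal M_1^m)$ and $\mathcal P(\mathcal M_2^m)$. Let $R_i$ be a heaviest $\mathcal M_i^m$-independent subset of $R=R(p)$. By (1),
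$$\mathbf Ew(R_1\cap R_2)\ge\mathbf E\big[w(R_1)+w(R_2)-w(R)\big]\ge(1-2\delta_m)\,w\cdot p .$$
The vector $\frac1m\mathbf 1_{R_1\cap R_2}$ lies in $\mathcal P(\mathcal F)$. So $R$ contains a member of $\mathcal F$ of weight at least $w(R_1\cap R_2)/m$, and (6) holds with $c=1-2\delta_m$. Rescale ε, and in (9) take first $m$ and then ℓ large. ∎

Some structural hypothesis is needed in Theorem 1.3, even for $m=1$ and known order.

**Proposition 6.2.** *For every ℓ and $\varepsilon>0$ there is a family $\mathcal F$ with $\kappa(\mathcal F)\ge1/4$, and a fixed order, for which no committed scheme with ℓ colors is ε-selectable.*

*Proof.* Let $1/p$ and $n\ge1/p$ be powers of two. The ground set has disjoint levels $N_1,\dots,N_h$. Here $|N_1|=n$, and for $j\geq 2$ the level $N_j$ is a copy of $\mathbb F_2^{N_{<j}}$, where $N_{<j}=N_1\cup\dots\cup N_{j-1}$.

Call $S$ *basic* if it satisfies two conditions:

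- $|S\cap N_j|\le p|N_j|$ for every $j$;
- for every $j\ge2$, the inner product $\langle a,\mathbf 1_{S\cap N_{<j}}\rangle$ is the same for all $a\in S\cap N_j$.

Let $\mathcal F$ consist of the subsets of basic sets.

Any set obeying the cardinality bounds can be made basic by the following filter. For $j=2,\dots,h$, draw a fair bit and keep those elements of level $j$ whose inner product with the set kept so far equals that bit. Every element survives with probability at least $1/2$.

The cardinality bounds define a matroid, so (1) with $\ell=1$ gives $\kappa(\mathcal F)\ge(1-1/e)/2>1/4$. Applying the filter to uniformly random sets of the allowed sizes shows that $x=(p/2)\mathbf 1\in\mathcal P(\mathcal F)$.

Present the levels in the order $N_h,\dots,N_1$. Call a color *rich* on level $j$ if it receives at least $p^2|N_j|$ elements there. If $j\ge2$, the vectors whose inner product is constant on these elements form a subspace of size at most $p^{-2}$. So a basic set containing the final color class has at most $p^{-2}$ possible intersections with $N_{<j}$. These candidates are determined before $N_{<j}$ arrives.

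On a later level $N_i$, a candidate obeying the cardinality bounds contains at most $p^2|N_i|/2$ active elements in expectation. By Chebyshev's inequality and a union bound, each color is rich on at most one level with probability $1-o(1)$ as $n\to\infty$.

Divide the number of colored elements of $N_j$ by $p|N_j|/2$. This ratio is at most $2p\ell$ if no color is rich there. It is always at most the corresponding ratio for active elements, which tends to 1 in $L^1$. Summing over the levels, a $c$-selectable scheme satisfies $ch\le2p\ell h+\ell+o(1)$. Take $p$ small, $h$ large, and then $n$ large. ∎

The standard reduction of [FSZ16] gives our last statement.

**Corollary 6.3.** *Suppose the elements have independent, nonnegative values with known distributions and finite means. A $c$-selectable committed scheme for $\mathcal F$ with ℓ colors gives an online algorithm, in the same arrival model and with irrevocable colors, whose expected value is at least $c$ times the expected optimum over $\mathcal F^\ell$.*

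*Proof.* Let $x_e$ be the probability that $e$ is in the optimum. Declare $e$ active when its value is in its top $x_e$-quantile, breaking ties at random. The expected optimum is at most the expected total value of the active elements. Given that $e$ is active, its value is independent of whether it is colored. ∎

We leave open whether the rate $1-O(1/\sqrt\ell)$ can be achieved with commitment in adaptive order, and what the correct rate is for two matroids.
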